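# Local maximizers do not suffice for the successive supersymmetric rank-1 decomposition

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The successive supersymmetric rank-1 decomposition of a real tensor of order $m$ and dimension $n$ converges if each step uses a global maximizer of $|\mathcal Tu^m|$ on the unit sphere. We show that this result does not extend to arbitrary local maximizers. For all $m\ge3$ and $n\ge2$, except possibly $m=4$ with $n\ge4$, there is an open set of tensors on which a suitable sequence of local maximizers runs forever and leaves almost the whole norm in the residual. For $n=2$ and $m\ge3$, a non-zero limiting residual can be reached from exactly those tensors that are not orthogonally diagonalizable. For fixed $n\ge2$, it can be reached from a Gaussian tensor with probability tending to one as $m\to\infty$. Finally, the coefficients are always square summable, but for $n=2$ they can decay like $k^{-m/(2m-4)}$, so no smaller summability exponent holds for all orders.

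KEY WORDS: higher-order tensors; rank-1 approximation; supersymmetry; local maximizers; deflation

## 1. INTRODUCTION

Wang and Qi [1] decompose a supersymmetric tensor by repeatedly subtracting a best supersymmetric rank-1 approximation of the residual. They prove that
$$\mathcal T=\sum_k\lambda_k(u^{(k)})^m,\qquad \|\mathcal T\|^2=\sum_k\lambda_k^2, \tag{1.1}$$
and that the process is finite for orthogonally diagonalizable tensors. Qi [2] later obtained a linear rate.

Each step requires a global optimization, which is NP-hard [3]. Section 3 of [1] therefore asserts that a local optimizer is enough, on the ground that the norm of the residual still decreases strictly. The subject of this paper is whether (1.1) survives this relaxation.

The positive results known to us concern special cases. For matrices, every choice leads to an eigenvalue decomposition. For an orthogonally diagonalizable tensor, the local maximizers are its components; see [4], and see [5] for the stability of the global method near such tensors. Cancès, Ehrlacher and Lelièvre [6, Section 5] prove, under assumptions on the norm, that a greedy algorithm with local minimizers converges for products of two Hilbert spaces. They single this out as the part of their analysis that they do not extend to more factors. Deflation at critical points is studied in [7, 8], with the emphasis on rank and finite termination. We know of no earlier result showing that deflation at local maximizers fails on an open set.

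Say that a run of the local method *stalls* if it is infinite and its residuals converge to a non-zero tensor. We prove the following.

- For $n=2$ and $m\ge3$, a tensor has a stalling run if and only if it is not orthogonally diagonalizable (Theorem 2.1).
- For $m\ge3$ and $n\ge2$, except possibly $m=4$ with $n\ge4$, there is an open set of tensors with stalling runs that remove an arbitrarily small fraction of the norm (Theorems 2.2 and 3.1). This covers $(m,n)=(4,3)$, the format of the experiments in [1].
- For fixed $n\ge2$ and $m\to\infty$, a Gaussian tensor has such a run with probability tending to one (Theorem 2.3).
- If $m=3$, or $n=2$ and $m\ge3$, or $(m,n)=(4,3)$, there is an open set of tensors with runs in which $|\lambda_k|\asymp k^{-m/(2m-4)}$ (Theorem 3.1).

These results assert the existence of bad choices. They do not say that a particular initialization makes those choices; see Remark 4.1.

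As for notation, $\mathcal S_{m,n}$ is the space of real supersymmetric tensors of order $m$ and dimension $n$, with the Frobenius norm. We identify $\mathcal T$ with the form $\mathcal T(v)=\mathcal Tv^m$. The symbols $\mathcal Tv$ and $\mathcal Tv^{m-1}$ denote contraction in one index and in $m-1$ indices. We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. THE LOCAL METHOD AND ITS FAILURE

A *peak* of $\mathcal R\in\mathcal S_{m,n}$ is a local maximizer $u$ of $|\mathcal R(\cdot)|$ on the unit sphere with $\mathcal R(u)\ne0$. It is *non-degenerate* if the Hessian on the sphere is definite at $u$.

**Algorithm 2.1**

*Initial step:* Set $\mathcal T^{(1)}=\mathcal T$ and $k=1$.

*Iterative step:* Stop if $\mathcal T^{(k)}=0$. Otherwise choose any peak $u^{(k)}$ of $\mathcal T^{(k)}$, and set $\lambda_k=\mathcal T^{(k)}(u^{(k)})$, $\mathcal T^{(k+1)}=\mathcal T^{(k)}-\lambda_k(u^{(k)})^m$ and $k:=k+1$.

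A *run* is an execution of this algorithm.

**Lemma 2.1**
Let $u$ be a peak of $\mathcal R$, let $\lambda=\mathcal R(u)$, and let $\mathcal R'=\mathcal R-\lambda u^m$. Then, for every vector $w$,
$$\mathcal R'u^{m-1}=0,\qquad \|\mathcal R'\|^2=\|\mathcal R\|^2-\lambda^2,\qquad \|\mathcal R'w\|^2=\|\mathcal Rw\|^2-\lambda^2\langle u,w\rangle^2 .$$

*Proof*
The Lagrange condition gives $\mathcal Ru^{m-1}=\lambda u$, which is the first identity. The other two follow by expanding the squares. □

In particular, every run satisfies $\sum_k\lambda_k^2\le\|\mathcal T\|^2$. Our first theorem is a converse, in dimension two, to the finite termination result of [1].

**Theorem 2.1**
Let $m\ge3$ and $\mathcal T\in\mathcal S_{m,2}$. If $\mathcal T$ is orthogonally diagonalizable, every run ends within two steps. Otherwise $\mathcal T$ has a stalling run, whose first peak may be prescribed.

*Proof*
The first statement is known [4], and we recall the argument. Let $\mathcal T=a_1e_1^m+a_2e_2^m$. At a critical point with value $\lambda\ne0$ and $u_1u_2\neq0$, we have $a_iu_i^{m-2}=\lambda$ for both $i$. The second derivative along the circle is then $m(m-2)\lambda$, so the point is not a peak. Thus each step removes one diagonal term.

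Now suppose that $\mathcal T$ is not orthogonally diagonalizable, and choose the first two peaks arbitrarily. If they are orthogonal, then $\mathcal T^{(3)}$ is non-zero and vanishes at both, so $u^{(3)}$ is not orthogonal to $u^{(2)}$. Consecutive peaks are never parallel. Write $u^{(k)}=(\cos\theta_k,\sin\theta_k)$. After a change of sign, we therefore have $0<|\theta_{k_0}-\theta_{k_0-1}|<\pi/2$ for some $k_0\in\{2,3\}$.

Put $f_k(\theta)=\mathcal T^{(k)}(\cos\theta,\sin\theta)$. Then
$$f_{k+1}=f_k-\lambda_k\cos^m(\cdot-\theta_k),\qquad f_k(\theta_{k-1})=f_k'(\theta_{k-1})=0 .$$
For $k\ge k_0$, let $I_k$ be the interval with endpoints $\theta_{k-1}$ and $\theta_k$, and let $\delta_k$ be its length. At $\theta_{k-1}$, the value of $f_{k+1}$ and its derivative into $I_k$ are
$$-\lambda_k\cos^m\delta_k\qquad\text{and}\qquad -m\lambda_k\cos^{m-1}\delta_k\sin\delta_k. \tag{2.1}$$
They have the same sign, and $f_{k+1}(\theta_k)=0$. Hence $|f_{k+1}|$ attains its maximum over $I_k$ at an interior point, which we take as $\theta_{k+1}$. It is a peak, and $I_{k+1}\subset I_k$. This defines an infinite run.

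For $k>k_0$ we have $|\lambda_k|=\max_{I_{k-1}}|f_k|$, and so $\max_{I_k}|f_{k+1}|\le2|\lambda_k|$. The function $f_{k+1}$ is $\cos^m(\theta-\theta_k)$ times a polynomial of degree at most $m$ in $\tan(\theta-\theta_k)$. Markov's inequality therefore gives
$$\max_{I_k}|f_{k+1}''|\le C\delta_k^{-2}|\lambda_k|,$$
where $C$ depends only on $m$ and $\delta_{k_0}$. Since $f'_{k+1}(\theta_{k+1})=0$, it follows from (2.1) that
$$\delta_k-\delta_{k+1}=|\theta_{k+1}-\theta_{k-1}|\ge c\,\delta_k^3 .$$
Consequently $\sum_k\delta_k^3<\infty$.

On the other hand, $f_k'$ vanishes at both ends of $I_k$, and $f_k$ vanishes at one end. Thus
$$|\lambda_k|\le\delta_k^3\max|f_k'''|\le C\delta_k^3\|\mathcal T^{(k)}\|.$$
So $\sum_k|\lambda_k|<\infty$, and the residuals converge. The squared norm of their limit is
$$\|\mathcal T\|^2\prod_k\left(1-\lambda_k^2/\|\mathcal T^{(k)}\|^2\right).$$
No factor is zero and $\sum_k\lambda_k^2/\|\mathcal T^{(k)}\|^2<\infty$, so this product is positive. □

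In higher dimensions we let two peaks of opposite signs regenerate each other. Let $D_+$ and $D_-$ be disjoint closed balls in $R^d$, and put $D=D_+\cup D_-$. Fix constants $C_0>0$ and $0<\rho_0<\rho_1<1$. A family of functions $\kappa_p\in C^2(D)$, indexed by $p\in D$, is *admissible* if

- $\kappa_p(p)=1$, $\nabla\kappa_p(p)=0$ and $\|\kappa_p\|_{C^2}\le C_0$;
- $\rho_0\le\kappa_p(x)\le\rho_1$ whenever $p$ and $x$ lie in different balls.

**Lemma 2.2**
Suppose that $F\in C^2(D)$ and its gradient vanish at the two centres, and that its Hessian is negative definite on $D_+$ and positive definite on $D_-$. For $s>0$, define the non-empty open set
$$U_s=\{f\in C^2(D):\ \|f-F\|_{C^2}<s,\ \max_{D_+}f>0,\ \min_{D_-}f<0\}.$$
Given $f_1\in U_s$ and an admissible family, let $p_k$ maximize $f_k$ on $D_+$ for odd $k$, and minimize $f_k$ on $D_-$ for even $k$. Put $\lambda_k=f_k(p_k)$ and $f_{k+1}=f_k-\lambda_k\kappa_{p_k}$.

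If $s$ is small in terms of $F$, $C_0$ and $\rho_1$, then each $p_k$ is an interior non-degenerate extremum, $(-1)^{k-1}\lambda_k>0$, and $\sum_k|\lambda_k|\le 3s/(1-\rho_1)$.

*Proof*
Choose $r>0$ such that every function within distance $r$ of $F$ in $C^2(D)$ has the same Hessian signs as $F$ and attains these two extrema in the interior.

Suppose for the moment that the iterates stay within this distance. The point $p_k$ is a critical point of $f_{k+1}$ with value zero. By concavity or convexity, the extremal value of $f_{k+1}$ on the ball just used is zero.

We have $0<\lambda_1<s$ and $-2s<\lambda_2<0$. For $k\ge2$, the extremal value on the other ball is zero before step $k$. Hence $\lambda_{k+1}$ has the sign opposite to that of $\lambda_k$, and
$$\rho_0|\lambda_k|\le|\lambda_{k+1}|\le\rho_1|\lambda_k| .$$
This gives the bound on the sum. If $s+3C_0s/(1-\rho_1)<r$, induction shows that the iterates do stay within distance $r$ of $F$. □

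**Theorem 2.2**
Let $m\ge5$, $n\ge2$ and $0<\xi<1$. There is a non-empty open subset of $\mathcal S_{m,n}$ in which every $\mathcal T$ has an infinite run of non-degenerate peaks with $\sum_k|\lambda_k|\le\xi\|\mathcal T\|$. In particular, this run stalls.

*Proof*
Take unit vectors $u,v$ with $\langle u,v\rangle=1/2$. Put $g_w(x)=\|x\|^2-\langle x,w\rangle^2$ and
$$\mathcal R(x)=\langle x,v-u\rangle\,g_u(x)\,g_v(x)\,\langle x,u+v\rangle^{m-5}.$$
On the sphere, $\mathcal R$ has a non-degenerate local maximum at $u$ and a non-degenerate local minimum at $v$, both with value zero.

Identify small neighbourhoods of $u$ and $v$ with $D_+$ and $D_-$ by charts. The functions $\kappa_p(x)=\langle p,x\rangle^m$ are admissible for suitable constants. Apply Lemma 2.2 with $F=\mathcal R|_D$. Its iteration is a run of Algorithm 2.1.

The tensors whose restrictions lie in $U_s$ and whose norms exceed $\|\mathcal R\|/2$ form an open set. This set contains $\mathcal R+t(u^m-v^m)$ for small $t>0$. Taking $s$ small completes the proof. □

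For large orders, the same configuration is present in most tensors. The passage to a local scaling limit below is a standard device for Gaussian fields; see Nazarov and Sodin [9].

**Theorem 2.3**
Fix $n\ge2$ and $0<\xi<1$. Let $\mathcal G$ be a standard Gaussian element of $\mathcal S_{m,n}$ for the Frobenius inner product. With probability tending to one as $m\to\infty$, the tensor $\mathcal G$ has an infinite run of non-degenerate peaks with $\sum_k|\lambda_k|\le\xi\|\mathcal G\|$.

*Proof*
Fix $D_\pm\subset R^{n-1}$ and $F$ as in Lemma 2.2. Fix pairwise non-parallel unit vectors $w_1,\dots,w_J$ and linear isometries $O_j:R^{n-1}\to w_j^\perp$, and put
$$\phi_j(x)=\frac{w_j+O_jx/\sqrt m}{(1+\|x\|^2/m)^{1/2}} .$$
The covariance of $\mathcal G(\phi_i(x))$ and $\mathcal G(\phi_j(y))$ is $\langle\phi_i(x),\phi_j(y)\rangle^m$. It tends to $e^{-\|x-y\|^2/2}$ if $i=j$, and to zero otherwise. The convergence is locally uniform, together with all derivatives.

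It follows that the families $\kappa_p(x)=\langle\phi_j(p),\phi_j(x)\rangle^m$ are admissible for large $m$, with constants independent of $m$. Fix $s$ so small that Lemma 2.2 applies and gives $\sum_k|\lambda_k|\le1$.

The bounds on the derivatives of the covariances, with Sobolev embedding, make the fields $\mathcal G\circ\phi_j$ tight in $C^2(D)$. They therefore converge jointly in law to $J$ independent copies of
$$e^{-\|x\|^2/2}\sum_\alpha\zeta_\alpha x^\alpha/\sqrt{\alpha!},$$
where the $\zeta_\alpha$ are independent standard normal variables. Polynomials are dense in $C^2(D)$, so this field has full support. In particular, it lies in $U_s$ with some probability $\pi_0>0$.

Since $U_s$ is open, the probability that some $\mathcal G\circ\phi_j$ lies in $U_s$ has lower limit at least $1-(1-\pi_0)^J$. Here $J$ is arbitrary, and $\|\mathcal G\|\to\infty$ in probability. The theorem follows. □

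## 3. SLOW STALLING NEAR A RANK-1 TENSOR

The construction of Theorem 2.2 is impossible for $m\le4$. A form of such a degree with singular zeros at $u$ and $v$ cannot be negative near $u$ and positive near $v$ along the arc joining them. We now keep a run inside a thin band around the zero set of a rank-1 tensor. This deals with the low orders and also produces slowly decaying coefficients.

Let $m\ge3$ and $d=n-1$. Suppose that in some orthonormal coordinates $(z,y)\in R^d\times R$ we have
$$\mathcal R(z,y)=\gamma\,p(\sqrt h\,z,y),\qquad p(x,t)=t^m+\sum_{j=0}^{m-2}\binom mjA_j(x)\,t^j, \tag{3.1}$$
where $\gamma,h>0$, $A_j\in\mathcal S_{m-j,d}$ and $\operatorname{tr}A_{m-2}=-1$. We call $(h,A_0,\dots,A_{m-2})$ a *state* of $\mathcal R$. For a unit vector $x\in R^d$ and $t\in R$, put
$$u=\frac{(x,\sqrt h\,t)}{\sqrt{1+ht^2}},\qquad p_h(x,t)=\frac{p(x,t)}{(1+ht^2)^{m/2}},\qquad \mu=\frac{p(x,t)}{(1+ht^2)^{m}}. \tag{3.2}$$
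Then $\mathcal R(u)=\gamma h^{m/2}p_h(x,t)$. Thus positive local maxima and negative local minima of $p_h$ give peaks of $\mathcal R$.

**Lemma 3.1**
Let $t$ and the $A_j$ be bounded, and let $h$ be small. After a rotation through an angle $O(h^{m-1/2})$, the tensor $\mathcal R'=\mathcal R-\mathcal R(u)u^m$ has the form (3.1) with
$$\gamma'=\gamma\,(1+O(h^{m-1})),\qquad h'=h\,(1+\mu t^{m-2}h^{m-2}+O(h^{m-1})),$$
$$A_j'=(h/h')^{(m-j)/2}\,(A_j-\mu h^jt^jx^{m-j})+O(h^{m-1}). \tag{3.3}$$

*Proof*
With $Z=\sqrt h\,z$, we have
$$\mathcal R'/\gamma=p(Z,y)-\mu(\langle x,Z\rangle+hty)^m .$$
On the sphere, at the pole $(0,1)$, this form has gradient $O(h^{m-1/2})$ and Hessian $-mI+O(h)$. It therefore has a critical point within $O(h^{m-1/2})$ of the pole. Rotating this point to the pole removes the term of degree $m-1$ in $y$.

In the variables $(Z,y)$, the rotation differs from the identity by $O(h^{m-1})$, so it changes all coefficients by $O(h^{m-1})$. Dividing by the coefficient of $y^m$ and rescaling $Z$ to restore the trace condition gives (3.3). □

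Because the pole is a non-degenerate critical point when $h$ is small, tensors near $\mathcal R$ have states near that of $\mathcal R$.

Let $\Omega$ be an open set of states in which the $A_j$ are bounded and $h$ takes arbitrarily small values. We call $\Omega$ a *trap* if there are constants $h_0,N_0,c,C>0$ with the following property. From every state in $\Omega$ with $h<h_0$, some non-empty block of at most $N_0$ steps leads back to $\Omega$, and each of these steps uses a peak of the form (3.2) with $|t|\le C$ and $c\le|\mu|\le C$.

**Lemma 3.2**
Suppose that a trap exists, and let $0<\xi<1$. Then there is a non-empty open subset of $\mathcal S_{m,n}$ in which every $\mathcal T$ has an infinite run with $|\lambda_k|\asymp k^{-m/(2m-4)}$. The residuals of this run converge to a rank-1 tensor of norm at least $(1-\xi)\|\mathcal T\|$.

*Proof*
Put $\sigma(\mathcal R)=\|\mathcal R\|^2-\max_{\|w\|=1}\|\mathcal Rw\|^2$. In the coordinates (3.1), the matrix of the quadratic form $\|\mathcal Rw\|^2$ is
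$$\gamma^2\begin{pmatrix}(m-1)h^2A_{m-2}^2+O(h^3)&O(h^{5/2})\\ O(h^{5/2})&1+O(h^2)\end{pmatrix},$$
and its trace is $\|\mathcal R\|^2$. Since $\|A_{m-2}\|^2\ge1/d$, we obtain $\sigma\asymp\gamma^2h^2$. Moreover, the maximizing vector $w$ satisfies $\langle u,w\rangle^2=O(h)$.

Start in $\Omega$ with a small value $h_1$ and concatenate blocks. As long as $h$ stays small, Lemma 2.1 gives
$$\tfrac12\lambda_k^2\le\sigma_k-\sigma_{k+1}\le\lambda_k^2,\qquad \lambda_k^2\asymp\gamma_k^2h_k^m, \tag{3.4}$$
where $\sigma_k=\sigma(\mathcal T^{(k)})$. Hence
$$\|\mathcal T^{(k)}\|^2\ge\|\mathcal T\|^2-2\sigma_1\ge(1-Ch_1^2)\|\mathcal T\|^2.$$
It follows that $\gamma_k\asymp\gamma_1$. As $\sigma_k$ decreases, it also follows that $h_k\le Ch_1$. If $h_1$ is small enough, the process therefore continues forever and retains the required norm.

Normalize $\gamma_1=1$. By (3.4), $\sigma_k-\sigma_{k+1}\asymp\sigma_k^{m/2}$, so $\sigma_k\asymp k^{-2/(m-2)}$ and $h_k\asymp k^{-1/(m-2)}$. This gives the order of $\lambda_k$. Finally, $\sum_kh_k^{m-1}<\infty$, so $\gamma_k$ and the poles converge by Lemma 3.1. The limit of the residuals therefore has rank one. □

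It remains to construct traps. For the low orders, the difficulty is to keep $-A_{m-2}$ uniformly positive definite and, when $m=4$, to keep $A_1$ small.

**Lemma 3.3**
A trap exists if $m=3$ and $n\ge2$, and also if $m=4$ and $n\in\{2,3\}$.

*Proof*
Write $A=A_0$ and $L=-A_{m-2}$. Put $B=A_1$ if $m=4$, and $B=0$ if $m=3$. Thus
$$p=t^3-3L(x)t+A(x)\qquad\text{or}\qquad p=t^4-6L(x)t^2+4B(x)t+A(x).$$
We show that
$$\Omega=\{L\text{ positive definite},\ \operatorname{tr}L^{-1}<K,\ \|A\|<a,\ \|B\|<\eta\}$$
is a trap. The constants are chosen in the order $a$, $K>d^2$, a block parameter $N$, $\eta$, $h_0$. The symbol $o(1)$ refers to $\eta,h\to0$ with the earlier constants fixed. In each step $A'=A-\mu x^m+O(h)$, and over a bounded number of steps $L$ and $B$ change by $O(h)$.

*(a) Two kinds of step.* Define strips $\Sigma_\pm$ in $\{(x,t):\|x\|=1\}$ as follows.

- For $m=3$, let $\Sigma_+=\{-3\le t\le0\}$ and $\Sigma_-=\{0\le t\le3\}$.
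- For $m=4$, let $\Sigma_+=\{t^2\le L(x)\}$ and $\Sigma_-=\{|t|\le3\}$.

Let $P(x)$ be the maximum of $p(x,\cdot)$ in $\Sigma_+$, and let $Q(x)$ be its minimum in $\Sigma_-$. For $\eta$ small in terms of $K$, both are attained in the interior, with a uniform margin over the boundary values. Moreover,
$$Q(x)+2L(x)^2\le A(x)\le P(x),\qquad |p-A|\le150\ \text{ on }\Sigma_\pm. \tag{3.5}$$
For the first inequality, evaluate $p$ at $t=\sqrt{L(x)}$ if $m=3$, and at $t=\pm\sqrt{3L(x)}$ if $m=4$.

Put $\omega=1/(2K^2)$. An *upper step*, allowed when $\max P\ge\omega$, uses a maximizer of $p_h$ on $\Sigma_+$. A *lower step*, allowed when $\min Q\le-\omega$, uses a minimizer of $p_h$ on $\Sigma_-$. For small $h$ these points are interior and give peaks, with $\mu=\max P+O(h)$ and $\mu=\min Q+O(h)$ respectively.

Put $\nu=-\mu t^{m-2}$. Then
$$-o(1)\le\nu\le9|\mu|.$$
The lower bound is clear from the signs, except for an upper step with $m=4$. In that case $t^3-3L(x)t+B(x)=O(h)$ and $t^2\le L(x)$, so $t=o(1)$.

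The $z$-component of the equation $\mathcal Ru^{m-1}=\lambda u$ reads
$$Ax^{m-1}=\mu x+(m-1)t^{m-2}Lx-3tBx^2+O(h).$$
For a fixed positive definite matrix $W$, put $\|A\|_W^2=\sum_{i,j}W_{ij}\langle Ae_i,Ae_j\rangle$. Expanding the square and using the last equation gives
$$\|A'\|_W^2-\|A\|_W^2=-\mu^2\langle Wx,x\rangle+2(m-1)\nu\langle Wx,Lx\rangle+o(1). \tag{3.6}$$
Since $L(x)\le1$, the choice $W=I$ yields
$$\|A'\|^2-\|A\|^2\le-\mu^2+6\nu+o(1)\le-\mu^2+54|\mu|+o(1). \tag{3.7}$$

*(b) The block.* A block has three phases, of which the first two are omitted when $m=3$.

1. Take upper steps as long as they are allowed.
2. Take lower steps as long as they are allowed.
3. Take $N$ steps, each upper if $\max P\ge-\min Q$ and lower otherwise.

For $m=4$, let $E$ be the form $\|x\|^4$. By (3.5), each step of phase 1 decreases $\|A+150E\|^2$ by at least $\mu^2-O(h)\ge\omega^2/2$. Each step of phase 2 does the same to $\|A-150E\|^2$. These phases therefore have at most $J=J(a,K,d)$ steps in total, during which $\|A\|\le a_1:=a+600\|E\|$. For $m=3$, put $J=0$ and $a_1=a$.

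By equivalence of norms, $\max_{\|x\|=1}|A(x)|\ge c_1\|A\|$ for some $c_1=c_1(m,d)>0$. Also $\max_{\|x\|=1}L(x)\ge1/d$. By (3.5), the steps of phase 3 are allowed and satisfy
$$|\mu|\ge\max\{d^{-2},c_1\|A\|\}-O(h). \tag{3.8}$$
By (3.7), such a step decreases $\|A\|^2$ by at least 1 if $\|A\|\ge60/c_1$, and never increases it by more than 730.

Set $a^2=(60/c_1)^2+731$, and require $N>a_1^2$. Then $\|A\|<a$ at the end of the block. Throughout the block we have $\|A\|\le a_1$ and $\omega/2\le|\mu|\le a_1+151$. Note that $a_1$ depends only on $m$ and $d$.

*(c) Control of $L$.* Index the steps by $i$, and let $L$ now denote its value at the start of the block. By (3.3), the block changes $\operatorname{tr}L^{-1}$ by
$$h^{m-2}\Big(\sum_i\nu_i\|L^{-1}x_i\|^2-\operatorname{tr}L^{-1}\sum_i\nu_i+O(h)\Big). \tag{3.9}$$
Summing (3.7) and using (3.8), we find
$$6\sum_i\nu_i\ge Nd^{-4}-a^2-o(1).$$
Thus $\sum_i\nu_i\ge c_2N$ for large $N$, where $c_2=1/(12d^4)$.

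In phase 3, put $s_i=|\mu_i|\,\|L^{-1}x_i\|$ and sum (3.6) with $W=L^{-2}$. This gives
$$\sum s_i^2\le K^2a_1^2+54\sum s_i+o(1),$$
and hence $\sum s_i^2\le2K^2a_1^2+3000N$. By (3.8), $\nu_i\|L^{-1}x_i\|^2\le10d^2s_i^2$ in this phase. Each earlier step contributes at most $9(a_1+151)K^2$. Altogether,
$$\sum_i\nu_i\|L^{-1}x_i\|^2\le C_2\big(N+(J+1)K^2\big),$$
where $C_2$ depends only on $m$ and $d$.

Choose $K>8C_2/c_2$, and then choose $N\ge(J+1)K^2$ large enough for the earlier requirements. If $\operatorname{tr}L^{-1}\ge K/2$, then (3.9) is negative. Otherwise $\operatorname{tr}L^{-1}$ stays below $K$, because it changes by $O(h)$. We now fix $\eta$ small enough for all the preceding estimates. This completes the proof for $m=3$.

*(d) Control of $B$ for $m=4$.* By (3.3), the block changes $\|B\|^2$ by
$$-2hS+O(h^2),\qquad S=\sum_i\mu_it_iB(x_i).$$
It suffices to bound $S$ below by a positive constant when $\|B\|\ge\eta/2$ and $h$ is small.

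Suppose that no such bound holds. By compactness, there is then a limiting block with $h=0$, with constant $L$ and constant $B\ne0$, and with $S\le0$. Its steps use exact extremizers of $p$ on $\Sigma_\pm$.

Every term of $S$ is non-negative. Indeed, at an upper step we have $tB(x)=t^2(3L(x)-t^2)\ge0$. At a lower step, $p(x,t)\le p(x,-t)$ gives $tB(x)\le0$. Hence all the terms vanish.

At a lower step, $\mu\ne0$, and $t\neq0$ by (3.5). So $B(x)=0$, and both $(x,t)$ and $(x,-t)$ minimize $p$ on $\Sigma_-$. Subtracting the two stationarity conditions shows that the tangential gradient of $B$ vanishes at $x$. Together with $B(x)=0$, this gives $Bx^2=0$.

By (3.5), we have $A\le\omega$ on the sphere after phase 1, and $A\ge-\omega+2K^{-2}=3\omega$ after phase 2. Therefore
$$\sum_{i\text{ in phase 2}}|\mu_i|\langle x_i,z\rangle^4\ge2\omega\qquad\text{for every unit vector }z.$$
These $x_i$ thus contain a basis of $R^d$. Since $d\le2$, each entry of $B$ in this basis has a repeated index, and so it vanishes. This contradicts $B\ne0$. □

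For binary forms of higher order, we keep $p$ close to a Chebyshev polynomial.

**Lemma 3.4**
A trap exists if $n=2$ and $m\ge5$.

*Proof*
Take $x=1$, so that the $A_j$ are scalars. Let $T_m$ be the Chebyshev polynomial of degree $m$, and put $r^2=(m-1)/2$ and $H=2r^m$. The polynomial
$$\chi(t)=H\,T_m\big(t/(2r)\big)=t^m-\tbinom m2t^{m-2}+\cdots$$
has $m-1$ non-degenerate critical points. They are alternately maxima with value $H$ and minima with value $-H$. Write
$$p=\chi+b+\beta,\qquad \beta(t)=\sum_{i=1}^{m-3}\binom mi\beta_it^i,\qquad |\beta|^2=\sum_i\beta_i^2,$$
where $b$ is a scalar.

Among the maximum points of $\chi$, let $\tau_+$ be one at which $\beta$ is largest. Among its minimum points, let $\tau_-$ be one at which $\beta$ is smallest. We claim that, for some $c_0=c_0(m)>0$,
$$\beta(\tau_+)-\beta(\tau_-)\ge c_0|\beta|. \tag{3.10}$$
If the left side is non-positive, then for some constant $s$ the polynomial $\beta-s$ alternates weakly in sign at the $m-1$ critical points. Its divided difference on these points is zero, since its degree is at most $m-3$. All terms of that divided difference have the same sign, so all vanish. Thus $\beta$ is constant, and hence zero. Continuity and homogeneity now give (3.10).

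For $1\le j\le m-3$, put
$$V_j=\sum_{i=1}^j\binom mih^{j-i}\beta_i^2 .$$
Let $\Omega$ be defined by $h<1$, $|b+H|<\sqrt{\eta_1}$ and $V_j<\eta_j^2$ for all $j$. Here $\eta_1$ is small, and each $\eta_{j+1}$ is a small fixed multiple of $\eta_j$. We also put $\eta_{m-2}=0$. In $\Omega$ we have $|\beta_j|\le\eta_j$. In the rest of the proof, $o(1)$ refers to $\eta_1,h\to0$.

A block consists of two steps. The first uses the local minimum $t_-$ of $p_h$ near $\tau_-$. Its coefficient is $\mu_-=-2H+o(1)$, and it changes $b$ to $H+o(1)$. The second uses the local maximum $t_+$ near $\tau_+$, with $\mu_+=2H+o(1)$. Both points give peaks, and $t_\pm=\tau_\pm+O(\eta_1+h)$. After the second step $p(t_+)=O(h)$, so $b=-H+O(\eta_1+h)$. The condition on $b$ is therefore restored.

Let $\beta_{\le j}$ be the part of $\beta$ of degree at most $j$. By (3.3), each step changes $\beta_i$ by $-\mu h^it^i+O(h^{m-2})$. The block thus changes $V_j$ by
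$$-2h^j\big(\mu_-\beta_{\le j}(t_-)+\mu_+\beta_{\le j}(t_+)\big)+O(h^{j+1}).$$
By (3.10), the expression in parentheses is at least
$$2Hc_0|\beta|-C\eta_{j+1}-o(1)|\beta|\ \ge\ Hc_0|\beta|-C\eta_{j+1}.$$
If $V_j\ge\eta_j^2/2$, then $|\beta|\ge c\eta_j$. When $\eta_{j+1}/\eta_j$ is small enough, the expression is then at least a positive constant, and $V_j$ decreases for small $h$. If instead $V_j<\eta_j^2/2$, a change of $O(h)$ leaves $V_j$ below $\eta_j^2$. Hence $\Omega$ is a trap. □

Lemmas 3.2–3.4 give the main result of this section.

**Theorem 3.1**
Let $m\ge3$, $n\ge2$ and $0<\xi<1$. Suppose that $m=3$, or $n=2$, or $(m,n)=(4,3)$. Then there is a non-empty open subset of $\mathcal S_{m,n}$ in which every $\mathcal T$ has an infinite run with
$$|\lambda_k|\asymp k^{-m/(2m-4)} .$$
Its residuals converge to a rank-1 tensor of norm at least $(1-\xi)\|\mathcal T\|$.

With global maximizers, the coefficients decay geometrically [2]. With local maximizers, the next result shows that square summability is the best conclusion of its kind that holds for all orders.

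**Corollary 3.1**
Every run satisfies $\sum_k\lambda_k^2<\infty$. For each $0<q<2$ and each $m\ge\max\{3,4/(2-q)\}$, there is a non-empty open set of tensors in $\mathcal S_{m,2}$ having a run with $\sum_k|\lambda_k|^q=\infty$. On a non-empty open subset of $\mathcal S_{4,3}$, there are runs whose series converges, but neither absolutely nor to $\mathcal T$.

*Proof*
The first statement follows from Lemma 2.1. The others follow from Theorem 3.1, since $qm/(2m-4)\le1$ in the stated range, and since $|\lambda_k|\asymp1/k$ when $m=4$. □

## 4. AN EXPLICIT EXAMPLE

The tensor used in [1] to show that the greedy decomposition need not be canonical also has a stalling run in closed form.

**Example 4.1**
Let $\mathcal T=v_+^3+v_-^3$, where $v_\pm=(\sqrt3/2,\pm1/2)$. As a form, $\mathcal T=\frac{3\sqrt3}4x(x^2+y^2)$, and its best rank-1 approximation leaves the residual $\frac{3\sqrt3}4xy^2$.

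In suitable orthonormal coordinates, each residual has a double root (compare [10]) and can be written as
$$\mathcal T^{(k)}=a_ky^2(3x+t_ky),\qquad t_k\ge0,\qquad a_2=\sqrt3/4,\quad t_2=0 .$$
The two critical directions with non-zero value have slopes $s$ satisfying $s^2-t_ks-2=0$. Both give peaks, since each of the two arcs between the zeros must contain a peak.

Always choose the negative root, and write $u^{(k)}=(\cos\varphi,\sin\varphi)$. The trace vector of $\mathcal T^{(k)}$ is $a_k(1,t_k)$, and the step subtracts $\lambda_ku^{(k)}$ from it, where $\lambda_k=a_k\sin^2\varphi/\cos\varphi$. Expressing the result in the new coordinates gives
$$t_{k+1}=\frac{t_k+\sqrt{t_k^2+8}}2,\qquad a_{k+1}^2=\frac{a_k^2\,t_{k+1}^2}{t_{k+1}^2+4}.$$
Thus $a_3^2t_3^2=1/8$. For $k\ge3$, writing $t=t_{k+1}>\sqrt2$, we have
$$\frac{a_{k+1}^2t_{k+1}^2}{a_k^2t_k^2}=\frac{t^6}{t^6-12t^2+16}>1 .$$
Hence $\|\mathcal T^{(k)}\|^2=a_k^2(3+t_k^2)\ge1/8$ at every step.

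**Remark 4.1**
A condition on the size of the chosen peak restores convergence. Let $X$ be a finite set of unit vectors on which no non-zero element of $\mathcal S_{m,n}$ vanishes identically. Then $\max_{v\in X}|\mathcal R(v)|$ is a norm. Monotone ascent from the best point of $X$ therefore gives $|\lambda_k|\ge c\|\mathcal T^{(k)}\|$, and the convergence is linear. This is a weak greedy algorithm in the sense of Temlyakov [11]. A sufficiently fine grid of starting points, used in this way, thus justifies the numerical procedure of [1], whereas local optimality alone does not.

**Remark 4.2**
A peak remains a peak when the tensor is padded with zeros, so stalling runs exist for every $m\ge3$ and $n\ge2$. For $m=4$ and $n\ge4$, we have not proved that they occur on an open set. The only part of our argument that fails is the last paragraph of the proof of Lemma 3.3, because the cubic $x_1x_2x_3$ is singular at every vector of a basis. We also leave open whether the residuals converge, to some limit, in every run.
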